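\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\GLd}{\mathrm{GL}_d(\mathbb{R})}
\newcommand{\Pos}{\mathrm{Sym}_d^{+}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Sn}{\mathcal{S}_N}
\newcommand{\Ce}{\mathcal{C}_\epsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle_F}
\newcommand{\normF}[1]{\lVert #1\rVert_F}

\title{A short proof of the failure of entropic selection for diagonal matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
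We consider the free-energy gradient flow of a deep linear network of width
$d\geq2$ and depth $N>2$ for the diagonal completion loss
\[
E_d(W)=\frac12\sum_{i=1}^d(W_{ii}-1)^2.
\]
Trevi\~no showed that the free energy has no lower bound, that its full-rank
critical points are $2^d$ diagonal hyperbolic saddles, that solutions exist for
all positive time and have no finite singular limit, and that almost every
orbit is unbounded. We give a short, self-contained proof of the whole theorem.

Two scalar differential inequalities control escape to infinity and loss of
rank. The rest follows from the observation that the $2^d$ cones obtained by
multiplying the positive definite cone by a diagonal sign matrix are invariant,
and that the free energy is strictly convex on each. The argument also
identifies the exceptional null set: these cones are exactly the stable sets of
the saddles, and every orbit outside them is unbounded.
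\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In a deep linear network of depth $N$, one trains the factors of a product
$W=W_N\cdots W_1$ of $d\times d$ matrices. If the factors start out balanced,
the product follows the gradient flow of the loss in a Riemannian metric $g^N$
on $\GLd$ \cite{ACH,BRTW}. Menon and Yu \cite{MY} computed the entropy $S_N(W)$,
the logarithmic volume of the set of balanced factorizations of $W$. For the
completion loss and an inverse temperature $\beta>0$, the resulting free energy
and flow are
\begin{gather}
F_\beta(W)=E_d(W)-\frac1\beta S_N(W),
\qquad E_d(W)=\frac12\sum_{i=1}^d(W_{ii}-1)^2,\notag\\
\dot W=-\grad_{g^N}F_\beta(W).\label{eq:flow}
\end{gather}

Menon asked, for $d=2$, whether the entropy singles out some of the many
minimizers of $E_d$ \cite[Section 14]{Menon}. Trevi\~no \cite{Trevino} showed that
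it does not, in any width $d\geq2$, and described the dynamics for $N>2$. The
purpose of this paper is to give a simpler proof of that theorem.

\subsection{Main results}

Formulas for $g^N$ and $S_N$ are recalled in Section~\ref{sec:setup}. For
$\epsilon\in\{-1,1\}^d$, we call $D_\epsilon=\diag(\epsilon_1,\ldots,\epsilon_d)$
a \emph{sign matrix}.

\begin{theorem}[{Trevi\~no \cite[Theorem 1.1]{Trevino}}]\label{thm:main}
Let $d\geq2$ and $N>2$ be integers, and let $\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The infimum of $F_\beta$ over $\GLd$ is $-\infty$.
\item The function $F_\beta$ has exactly $2^d$ critical points in $\GLd$, namely
one matrix $W_\epsilon=D_\epsilon\diag(x^\epsilon)$ with
$x^\epsilon\in(0,\infty)^d$ for each $\epsilon\in\{-1,1\}^d$.
\item Each $W_\epsilon$ is a nondegenerate saddle, at which the linearization of
\eqref{eq:flow} has stable dimension $d(d+1)/2$ and unstable dimension
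$\binom d2$.
\item A solution of \eqref{eq:flow} with $W(0)\in\GLd$ never converges to a
finite singular matrix.
\item Such a solution exists for all $t\geq0$ and stays in the component of
$\GLd$ containing $W(0)$.
\item A bounded forward orbit converges to some $W_\epsilon$. The initial
conditions of such orbits form a Lebesgue null set, so
$\sup_{t\geq0}\normF{W(t)}=\infty$ for almost every $W(0)$.
\end{enumerate}
\end{theorem}

We obtain (vi) from a sharper statement. Let $\Pos$ be the cone of symmetric
positive definite matrices, and put
\[
\Ce=\{D_\epsilon H:H\in\Pos\}.
\]
This is a convex open subset of a linear space of dimension $d(d+1)/2$.

\begin{theorem}\label{thm:cones}
Under the same hypotheses, $W(t)\to W_\epsilon$ whenever $W(0)\in\Ce$. If
$W(0)\in\GLd$ belongs to none of the cones $\Ce$, its forward orbit is unbounded.
\end{theorem}

\subsection{Mechanism and proof strategy}

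The proof has three ingredients.

First, each pair term of the entropy is the logarithm of a linear function
divided by an average of log-convex functions. This makes $S_N$ strictly concave
on $\Pos$, and hence $F_\beta$ strictly convex on every $\Ce$.

Second, we differentiate two smooth functions of the singular values along the
flow. The sum $\sum_i\sigma_i^{2/N}$ grows at most linearly, and
$\sum_i\sigma_i^{-2}$ stays bounded as long as $W$ does. This gives (iv) and (v)
together, with no case distinction on the rank.

Third, we write down the equation for the orthogonal polar factor of $W$. It
shows that $\Ce$ is invariant and, near its critical point, repelling. The
directions along the cone are then the stable ones, the transverse directions
are unstable, and an orbit can converge to $W_\epsilon$ only from within $\Ce$.

\subsection{Relation to prior work and scope}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of
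\cite{Trevino}, and we keep several of its ideas. These are the shear used for
(i), the observation that a critical point has a sign matrix as its polar
factor, uniqueness by convexity, the dominance of entropy over energy at a small
singular value, the comparison of inertia between Hessian and linearization, and
the use of LaSalle's principle. We do not need its separate treatments of corank
one and higher corank, its Riemannian length estimates, its boundary analysis of
the diagonal chambers, its second-variation formula for singular-value
functions, or the stable-manifold theorem. The invariant cones and
Theorem~\ref{thm:cones} do not appear there.

The proof in \cite{Trevino} also imports the strict concavity of the entropy in
the singular values, which Chen, Kotwal, and Menon established by analyzing
explicit Hessian blocks \cite[Theorem 1.9]{CKM}. We reprove it with one
application of the Cauchy--Schwarz inequality. Closely related concavity results
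for Stolarsky means are due to Losonczi and P\'ales \cite{LP}. The passage from
eigenvalues to matrices is the classical argument of Davis \cite{Davis}, which we
include. Smoothness of the entropy by way of a geometric sum is taken from
\cite{CKM}, where it is also noted that the polar factor is constant for spectral
losses. Formula \eqref{eq:spectral-flow} below is a form of the singular-value
equation of \cite{ACHL}, and \eqref{eq:rho} is the familiar Euler identity for
the squared norm of the weights of a homogeneous network.

No result of these papers is assumed. We use the singular value and polar
decompositions, Birkhoff's theorem on doubly stochastic matrices, and elementary
ODE theory. The results of \cite{Trevino} on other losses and on zero temperature
are not part of Theorem~\ref{thm:main} and are not treated here.

\section{The deep-linear metric and the entropy}\label{sec:setup}

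Give the space $\Md$ of real $d\times d$ matrices the inner product
$\ip YZ=\Tr(Y^TZ)$, and write $\Phi'$ for the Euclidean gradient of a function
$\Phi$. Throughout,
\[
p=\frac2N\in(0,1),
\qquad
P=E_d'(W)=\diag(W_{11}-1,\ldots,W_{dd}-1),
\]
and $W=U\Sigma V^T=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition of
$W\in\GLd$. For $x,y>0$, let
\begin{equation}\label{eq:a}
a(x,y)=\sum_{k=0}^{N-1}x^{pk}y^{p(N-1-k)}.
\end{equation}
Thus $a(x,y)=(x^2-y^2)/(x^p-y^p)$ for $x\neq y$, and $a(x,x)=Nx^{2-p}$. The
operator
\[
\Aop_W(Z)=\sum_{k=0}^{N-1}(WW^T)^{k/N}\,Z\,(W^TW)^{(N-1-k)/N}
\]
satisfies
\begin{equation}\label{eq:A}
\Aop_W(u_iv_j^T)=a(\sigma_i,\sigma_j)\,u_iv_j^T,
\end{equation}
so it is self-adjoint and positive definite. The metric is
$g^N_W(Y,Z)=\ip{Y}{\Aop_W^{-1}Z}$, and \eqref{eq:flow} reads
$\dot W=-\Aop_W(F_\beta'(W))$. In particular, $F_\beta$ decreases strictly along
solutions except at its critical points.

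Up to an irrelevant additive constant, the entropy is
\[
S_N(W)=\Sn(\sigma)=\frac12\sum_{i<j}\log a(\sigma_i,\sigma_j).
\]
The positive function $e^{2S_N}$ is a symmetric polynomial in the eigenvalues
$\sigma_i^p$ of $(W^TW)^{1/N}$, hence a polynomial in the entries of that matrix.
So $S_N$ and the flow are smooth on $\GLd$.

If a smooth function on $\GLd$ has the form $\Phi(W)=\varphi(\sigma)$ with
$\varphi$ symmetric, then
\begin{equation}\label{eq:gradient}
\Phi'(W)=U\diag(\partial_1\varphi,\ldots,\partial_d\varphi)V^T.
\end{equation}
Indeed, invariance gives $\Phi'(U\Sigma V^T)=U\Phi'(\Sigma)V^T$ for all orthogonal
$U,V$. Letting $U=V$ run over the sign matrices shows that $\Phi'(\Sigma)$ is
diagonal, and its entries are found by restricting $\Phi$ to diagonal matrices.

\section{Two pairwise entropy estimates}\label{sec:entropy}

Write
\[
g_i=\partial_i\Sn(\sigma),
\qquad
\rho=\Tr\bigl((W^TW)^{1/N}\bigr)=\sum_i\sigma_i^p,
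\qquad
\alpha=\Bigl(1-\frac1N\Bigr)\binom d2.
\]

\begin{lemma}[The entropy gradient]\label{lem:gradient}
For every $\sigma\in(0,\infty)^d$,
\[
\sum_i\sigma_ig_i=\alpha
\qquad\text{and}\qquad
g_i\geq\frac{\sigma_i^{p-1}}{N\rho}>0.
\]
\end{lemma}

\begin{proof}
The identity holds because $a$ is homogeneous of degree $2-p$. For the
inequality, let $b=y^{2-p}$ be the term $k=0$ of \eqref{eq:a}. Termwise
differentiation gives $x\,\partial_xa\geq p(a-b)$, and the terms $k=0,1$ give
$a\geq b(1+x^p/y^p)$. Hence
\[
x\,\partial_x\log a\geq p\Bigl(1-\frac ba\Bigr)\geq\frac{p\,x^p}{x^p+y^p}.
\]
Each of the $d-1\geq1$ pairs containing $i$ therefore contributes at least
$\sigma_i^p/(N\rho)$ to $\sigma_ig_i$.
\end{proof}

\begin{lemma}[Convexity on the cones]\label{lem:convex}
The restriction of $F_\beta$ to $\Ce$ has positive definite Hessian at every
point.
\end{lemma}

\begin{proof}
Since $E_d$ is convex and $S_N(D_\epsilon H)=S_N(H)$, it suffices to show that
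the restriction of $S_N$ to $\Pos$ has negative definite Hessian. We have
\[
a(x,y)=\frac{x+y}{p\,J(x,y)},
\qquad
J(x,y)=\int_0^1\ell^{\,p-1}\,ds,
\qquad
\ell=sx+(1-s)y.
\]
Let $\partial$ be the derivative in a direction $(\xi,\eta)\neq0$, and put
$m=s\xi+(1-s)\eta$. By Cauchy--Schwarz and $p<1$,
\[
(\partial J)^2
=(1-p)^2\Bigl(\int_0^1\ell^{\,p-2}m\,ds\Bigr)^2
<(1-p)(2-p)\,J\int_0^1\ell^{\,p-3}m^2\,ds
=J\,\partial^2J.
\]
Thus $\partial^2\log J>0$. As $\log(x+y)$ is concave, $\log a$ has negative
definite Hessian. Summing over pairs shows that $\Sn$ does too.

To pass to matrices, fix a compact interval $I\subset(0,\infty)$ and choose $c>0$
such that the symmetric function $\varphi(\sigma)=\Sn(\sigma)+c|\sigma|^2$ is
concave on $I^d$. Let $H$ range over the convex set of symmetric matrices with
spectrum in $I$. For $O$ orthogonal, the diagonal of $O^THO$ is the image of the
eigenvalue vector $\sigma$ of $H$ under a doubly stochastic matrix. By Birkhoff's
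theorem such a matrix is a convex combination of permutation matrices. So the
value of $\varphi$ at this diagonal is at least $\varphi(\sigma)$, with equality
when $O$ diagonalizes $H$. Therefore
\[
S_N(H)+c\normF H^2
=\min_O\varphi\bigl((O^THO)_{11},\ldots,(O^THO)_{dd}\bigr).
\]
The right side is a minimum of concave functions of $H$, and so is concave. The
Hessian of $S_N$ is thus at most $-2c$ wherever the spectrum is interior to $I$,
and $I$ was arbitrary.
\end{proof}

\section{The free energy has no lower bound}

\begin{proposition}[The shear of \cite{Trevino}]\label{prop:shear}
The entropy is unbounded above on $\{W\in\GLd:E_d(W)=0\}$.
\end{proposition}

\begin{proof}
Replace the $(1,2)$ entry of the identity by $\tau$. The resulting matrix has
zero loss and singular values $s,1,\ldots,1,s^{-1}$, where $s\geq|\tau|$. Since
$a(x,y)\geq x^{2-p}$, its entropy is at least $(d-1)(1-1/N)\log s$, which tends to
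infinity with $|\tau|$.
\end{proof}

\section{Forward completeness and the rank boundary}

We follow $\rho$ and the smooth function
$\kappa=\normF{W^{-1}}^2=\sum_i\sigma_i^{-2}$ along the flow.

\begin{lemma}[Two scalar estimates]\label{lem:scalar}
Every solution of \eqref{eq:flow} satisfies
\begin{align}
\dot\rho&=\frac{2\alpha}\beta-2\sum_iW_{ii}(W_{ii}-1)
\leq\frac{2\alpha}\beta+\frac d2,\label{eq:rho}\\
\dot\kappa&\leq2Nd\,\normF P\,\kappa^{(1+p)/2}-\frac{2\kappa}{\beta\rho}.
\label{eq:kappa}
\end{align}
\end{lemma}

\begin{proof}
Put $e_i=u_i^TPv_i$. For $\Phi$ as in \eqref{eq:gradient}, formula \eqref{eq:A}
gives
\begin{equation}\label{eq:spectral-flow}
\frac d{dt}\Phi(W)
=-\ip{\Aop_W(\Phi')}{F_\beta'}
=N\sum_i\sigma_i^{2-p}\,\partial_i\varphi\,\Bigl(\frac{g_i}\beta-e_i\Bigr).
\end{equation}
For $\Phi=\rho$ this equals $2\sum_i\sigma_i(g_i/\beta-e_i)=2\alpha/\beta-2\ip WP$,
which is \eqref{eq:rho}. For $\Phi=\kappa$ it equals
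$2N\sum_i\sigma_i^{-1-p}(e_i-g_i/\beta)$. Now \eqref{eq:kappa} follows from
$|e_i|\leq\normF P$, from $\sigma_i^{-1}\leq\kappa^{1/2}$, and from the lower
bound for $g_i$ in Lemma~\ref{lem:gradient}.
\end{proof}

\begin{proposition}[Completeness and compactness]\label{prop:compact}
Every solution starting in $\GLd$ exists in $\GLd$ for all $t\geq0$. If its
forward orbit is bounded, then its omega-limit set is a nonempty, compact,
connected set of critical points in $\GLd$.
\end{proposition}

\begin{proof}
Let $[0,T)$ be the maximal forward interval of existence, and suppose that $W$ is
bounded on it. Then so are $\rho$ and $P$. Since $(1+p)/2<1$, inequality
\eqref{eq:kappa} gives $\dot\kappa<0$ whenever $\kappa$ exceeds some constant.
Hence $W^{-1}$ is bounded too, and the orbit lies in a compact subset of $\GLd$.

If $T<\infty$, then $W$ is bounded on $[0,T)$ by \eqref{eq:rho}, and the
compactness just proved contradicts maximality. So $T=\infty$.

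The last assertion is LaSalle's principle. The omega-limit set of an orbit lying
in a compact subset of $\GLd$ is nonempty, compact, connected, and invariant.
Since $F_\beta(W(t))$ is monotone, $F_\beta$ is constant on this set, which
therefore consists of critical points.
\end{proof}

\section{Invariant cones and the classification of critical points}

The polar decomposition $W=QH$, with $Q=UV^T$ and $H=V\Sigma V^T$, identifies
$\GLd$ diffeomorphically with $\mathrm O(d)\times\Pos$. Thus
$\Ce=\{Q=D_\epsilon\}$ is a closed submanifold of $\GLd$. By \eqref{eq:gradient}
and Lemma~\ref{lem:gradient},
\begin{equation}\label{eq:G}
S_N'(W)=QG,
\qquad
G=V\diag(g_1,\ldots,g_d)V^T\in\Pos.
\end{equation}

\begin{lemma}[Motion of the polar factor]\label{lem:polar}
Along a solution, the skew-symmetric matrix $\Omega=Q^T\dot Q$ satisfies
\begin{equation}\label{eq:polar}
\Omega H+H\Omega=\Aop_H(PQ-Q^TP).
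\end{equation}
A solution that meets $\Ce$ lies in $\Ce$ at all earlier and later times, and its
forward orbit is bounded.
\end{lemma}

\begin{proof}
Since $WW^T=QH^2Q^T$ and $W^TW=H^2$, we have $Q^T\Aop_W(Z)=\Aop_H(Q^TZ)$. So the
flow reads
\[
\Omega H+\dot H=\Aop_H(\beta^{-1}G-Q^TP).
\]
The matrices $\dot H$ and $G$ are symmetric, and $\Aop_H$ commutes with
transposition. Subtracting the transposed equation gives \eqref{eq:polar}.

If $Q=D_\epsilon$, the right side of \eqref{eq:polar} vanishes because $P$ is
diagonal. The map $\Omega\mapsto\Omega H+H\Omega$ has eigenvalues
$\sigma_i+\sigma_j>0$, so $\Omega=0$. The vector field is thus tangent to the
closed submanifold $\Ce$, which is therefore invariant in both time directions.

On $\Ce$ we have $\sum_i|W_{ii}|=\Tr H=\sum_i\sigma_i$. If $\rho$ is large, then
some $|W_{ii}|$ is large, and $\dot\rho<0$ by \eqref{eq:rho}. Hence $\rho$ is
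bounded for $t\geq0$.
\end{proof}

\begin{proposition}[One critical point in each cone]\label{prop:critical}
Each $\Ce$ contains exactly one critical point $W_\epsilon$ of $F_\beta$. This
point is diagonal, and there are no other critical points in $\GLd$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:polar} and Proposition~\ref{prop:compact}, any orbit in $\Ce$
accumulates at a critical point in $\Ce$. By Lemma~\ref{lem:convex} there is at
most one. Conjugation by any sign matrix preserves $F_\beta$ and $\Ce$, so it
fixes this point, which must then be diagonal.

At an arbitrary critical point, $\beta P=QG$ by \eqref{eq:G}. So $Q$ is the
orthogonal polar factor of an invertible diagonal matrix. It is therefore a sign
matrix, and the point lies in one of the cones.
\end{proof}

\section{Transverse repulsion and the Morse index}

Write $W_\epsilon=D_\epsilon X$ with $X=\diag(x)$, $x=x^\epsilon$. Near
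$W_\epsilon$ we use the coordinates
\[
W=D_\epsilon e^KH,
\qquad K^T=-K\text{ small},
\qquad H\in\Pos,
\]
in which $\Ce$ is the set $\{K=0\}$.

\begin{lemma}[Transverse repulsion]\label{lem:repulsion}
As $W\to W_\epsilon$, the $K$-component of the vector field is
\[
\dot K_{ij}=\mu_{ij}K_{ij}+o(\normF K),
\qquad
\mu_{ij}=\frac{a(x_i,x_j)}{x_i+x_j}\cdot\frac{g_i(x)+g_j(x)}\beta>0.
\]
\end{lemma}

\begin{proof}
Since $\beta P=QG$ at $W_\epsilon$, the diagonal matrix $R=D_\epsilon P$ tends to
$\beta^{-1}\diag(g_1(x),\ldots,g_d(x))$. Also
\[
PQ-Q^TP=Re^K-e^{-K}R=RK+KR+O(\normF K^2).
\]
As $H\to X$, the operators $\Aop_H$ and $\Omega\mapsto\Omega H+H\Omega$ tend to
entrywise multiplication by $a(x_i,x_j)$ and by $x_i+x_j$, respectively. So
\eqref{eq:polar} gives $\Omega_{ij}=\mu_{ij}K_{ij}+o(\normF K)$. Finally,
$\Omega=e^{-K}\frac d{dt}e^K$ is the image of $\dot K$ under a linear map that
tends to the identity as $K\to0$.
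\end{proof}

\begin{proposition}[Morse index]\label{prop:index}
The linearization $L$ of the flow at $W_\epsilon$ has $d(d+1)/2$ negative and
$\binom d2$ positive eigenvalues. The Hessian of $F_\beta$ at $W_\epsilon$ is
nondegenerate, of index $\binom d2$.
\end{proposition}

\begin{proof}
Because $F_\beta'(W_\epsilon)=0$,
\[
g^N_{W_\epsilon}(Y,LZ)=-D^2F_\beta(W_\epsilon)[Y,Z].
\]
So $L$ is self-adjoint for $g^N_{W_\epsilon}$, and the Hessian has the inertia of
$-L$. The tangent space $\mathcal T$ of the invariant cone $\Ce$ is preserved by
$L$, and the $d(d+1)/2$ eigenvalues of $L|_{\mathcal T}$ are negative by
Lemma~\ref{lem:convex}. The remaining eigenvalues are those of the induced map on
$\Md/\mathcal T$. By Lemma~\ref{lem:repulsion} they are the positive numbers
$\mu_{ij}$, $i<j$.
\end{proof}

\section{Bounded orbits lie in the cones}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
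The critical set is finite, so by Proposition~\ref{prop:compact} every bounded
forward orbit converges to a single critical point. An orbit in $\Ce$ is bounded
by Lemma~\ref{lem:polar}, and its limit lies in $\Ce$, so the limit is
$W_\epsilon$.

Conversely, take any bounded forward orbit, and let $W_\epsilon$ be its limit.
For all large $t$, Lemma~\ref{lem:repulsion} gives
\[
\frac d{dt}\normF K^2=2\sum_{i,j}\mu_{ij}K_{ij}^2+o(\normF K^2)\geq0.
\]
Since $K(t)\to0$, this forces $K(t)=0$ for large $t$. The solution thus meets
$\Ce$, and $W(0)\in\Ce$ by Lemma~\ref{lem:polar}.
\end{proof}

\section{Interpretation and open problems}

On a cone $\Ce$ the observed diagonal controls the whole matrix, so the loss
confines the flow and the free energy has a unique minimizer there. By
Theorem~\ref{thm:cones}, this selection is lost as soon as the initial condition
leaves the cones. Inequality \eqref{eq:rho} limits the speed of escape to
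$\normF{W(t)}=O(t^{N/2})$. We have not addressed the questions of \cite{Trevino}
on whether the norm tends to infinity and on the direction of escape. Depth two
is also outside the argument, which uses $p<1$ in Lemma~\ref{lem:convex} and in
Proposition~\ref{prop:compact}.

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:shear}, \ref{prop:critical}, and \ref{prop:index} give (i),
(ii), and (iii), respectively. Proposition~\ref{prop:compact} gives (v), since a
continuous path in $\GLd$ stays in one component. It also gives (iv), since a
convergent orbit is bounded and so has its limit in $\GLd$. By
Theorem~\ref{thm:cones}, the bounded forward orbits converge to the points
$W_\epsilon$, and their initial conditions form the set $\bigcup_\epsilon\Ce$.
This set lies in finitely many linear subspaces of dimension $d(d+1)/2<d^2$, so it
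is Lebesgue null. This proves (vi).
\end{proof}

\end{document}
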